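# Creator Competition under AI Overviews: Generic Uniqueness with Two Cost Types and a Sharp Threshold for Flat Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Tang, Liu, Xu and Yao model search with AI Overviews as a contest in which a creator earns her effort times the position bias of her rank. For two cost types, their main equilibrium theorem asserts uniqueness only when the supports of the types do not overlap. We treat overlapping supports as well, for all strictly decreasing position biases and all differentiable, strictly convex, superlinear costs with zero marginal cost at zero effort. We prove that the two types sort monotonically as their cost ratio grows. It follows that the equilibrium is unique for all but countably many cost ratios, and that a single cutoff divides overlapping from separated play. There are no exceptional ratios when the gaps between position biases are log-concave. A five-creator example shows that exceptions can occur, and corrects the earlier separation result. For at least three identical creators with cost proportional to $x^\beta$, we also show that equal compensation for all ranks but the last is optimal in every instance if and only if the engine's profitability $\alpha$ is at most $\beta-1$. Above this threshold, the earlier compensation theorem and its conjectured two-type extension fail.

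## 1 Introduction

A search engine that answers queries with an AI-generated summary keeps attention that used to reach web pages. The authors of those pages adjust their effort, and the engine's long-run profit depends on how they do so. Wu, Tang, Liu, Xu and Yao [14] study this through a contest. Pages are ranked by effort, and overviews, citations and payments all act by changing the reward per unit of effort at each rank. To compare two designs, one needs to know that each has a well-defined outcome.

For identical creators, [14] proves that the equilibrium is unique. For two cost types, its main theorem [14, Theorem 5.2] states that equilibrium utilities are unique. It also gives a criterion for a *separated* equilibrium, in which the supports of the types do not overlap, and asserts that such an equilibrium is the only one. Uniqueness in the remaining *hybrid* case is obtained only under two assumptions on equilibrium objects and an invertibility condition.

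Known results on asymmetric contests do not fill this gap, because they need special prize sequences. Measured position biases are irregular: in the first row of [14, Table 1], the successive gaps begin $0.04,\ 0.23,\ 0.04,\ 0.26$. We therefore ask:

*With two cost types and arbitrary decreasing position biases, does creator competition have a single outcome? When is flat compensation the best way to steer it?*

We represent an equilibrium as a monotone path in the unit square, whose direction is governed by the sign of one explicit function. Equilibria of different games can then be compared at the points where their paths meet, without knowing the shape of their supports.

Our contributions are threefold. (a) **Uniqueness**: with two cost types, sorting is monotone in the cost ratio, and the equilibrium, hybrid or separated, is unique outside a countable set of ratios (Theorem 5.2, our main result). (b) **Separation**: we give an exact criterion and show that it holds precisely from a cutoff ratio onward. The criterion of [14] misses a constraint, and uniqueness can fail at the cutoff (Proposition 5.3). (c) **Compensation**: for identical creators with power costs, we find the exact range of profitability in which flat compensation is always optimal (Theorem 4.1). Outside this range we disprove Theorem 4.2 and Conjecture 5.6 of [14].

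## 2 Related Works

**Content Creator Competition.** Strategic creators have been studied in recommender systems [4, 11], and compensation in the presence of generative AI in [6]. Our model, and the distinction between separated and hybrid equilibria, are those of [14].

**Contest Equilibria.** Complete-information all-pay contests are well understood for one prize [3], identical players [2] and identical prizes [13]. With unequal prizes and unequal players, Bulow and Levin [5] treat arithmetic prize sequences, and Xiao [15] proves uniqueness for geometric and quadratic ones. Xiao [16] proves generic uniqueness for two unequal prizes and distinct linear costs; see also [7]. These three papers [5, 15, 16] allow many cost types but restrict the prizes. We allow every strictly decreasing reward vector, with two types. Our preliminary Lemma A.1 adapts standard arguments from [3, 14, 15]. Plotting one type's quantile against the other's is in the spirit of Amann and Leininger's analysis of two privately informed bidders [1].

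**Contest Design.** Equal rewards for all ranks but the last go back to Glazer and Hassin [9]. Golrezaei, Hajiaghayi and Shin [10] write the designer's objective in quantiles and control its gradient by counting sign changes against Bernstein polynomials. We borrow both ideas in Section 4. The difference here is that payments are added to given position biases, and this produces the threshold.

## 3 Model

**Web page creation.** There are $n\ge2$ creators and position biases $p_1>\dots>p_n>0$. Creator $i$ chooses an effort $x\ge 0$ and earns $xp_j-\gamma_i g(x)$ at rank $j$, where $\gamma_i>0$. Higher efforts rank first, and ties are broken uniformly. Throughout, $g$ is differentiable and strictly convex, $g(0)=g'(0)=0$, and $g(x)/x\to\infty$. The main example is $g(x)=x^\beta$ with $\beta>1$.

In [14] effort is capped at a level assumed to be prohibitively costly, so we drop the cap. The condition $g'(0)=0$ makes equilibrium utilities positive.

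An *equilibrium* is a mixed Nash equilibrium, with CDFs $F=(F_1,\dots,F_n)$ and utilities $u_i$. One exists for all cost parameters [14, Theorem B.1], by an application of Reny's theorem [12]. We write $\mathcal G^{(1)}$ for the game with a common cost parameter $\gamma$. In $\mathcal G^{(2)}$, there are $n_H\ge1$ creators with parameter $\gamma_H$ and $n_L\ge1$ with parameter $\gamma_L>\gamma_H$.

**Expected position bias.** For $y\in[0,1]^n$, let $W_i(y)$ be the expected bias of creator $i$ when she beats each $j\ne i$ independently with probability $y_j$. Define the *gaps* $d_k=p_{n-k-1}-p_{n-k}>0$ for $0\le k\le n-2$. Let $D_{ij}(y)=\mathbb E[d_N]>0$, where $N$ counts the creators beaten outside $\{i,j\}$. Conditioning on $N$ gives
$$\frac{\partial W_i}{\partial y_j}=D_{ij},\qquad W_i-W_j=(y_j-y_i)D_{ij}.\tag{1}$$

**Indifference curves.** To earn $u_i>0$ with effort $x>0$, creator $i$ needs the expected bias
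$$K_i(x)=\frac{u_i+\gamma_i g(x)}{x}.$$
The function $x^2K_i'(x)=\gamma_i(xg'(x)-g(x))-u_i$ increases strictly from $-u_i$ to $\infty$. Hence $K_i$ falls strictly to a minimum $k_i$ at a point $x_i^0$, and then rises strictly to infinity. Moreover $u_i=\max_x\{xk_i-\gamma_ig(x)\}$. For $w\ge k_i$, let $X_i(w)$ be the solution of $K_i(x)=w$ with $x\ge x_i^0$.

**Search engine's objective.** We take $p$ as given, including any effect of citations. The engine pays $c_j$ per unit of effort at rank $j$, where $c_1\ge\dots\ge c_n\ge0$. Creators then play the game with rewards $v=p+c$. Let $x_{(j)}$ be the $j$-th highest effort and $\mu$ the expected average effort. The engine maximizes
$$\Pi(c)=\sum_{j=1}^n(\alpha p_j-c_j)\,\mathbb E[x_{(j)}]+\alpha p_0h(\mu).\tag{2}$$
Here $\alpha>0$ is its profitability and $p_0\ge0$ is the position bias of the overview. The overview quality $h$ is nonnegative, bounded, nondecreasing and continuously differentiable on $(0,\infty)$.

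## 4 Mechanisms for Identical Creators

### 4.1 Equilibrium Properties

Put
$$q_j(y)=\binom{n-1}{j-1}y^{n-j}(1-y)^{j-1},\qquad P=\sum_jp_jq_j,\qquad V=\sum_jv_jq_j.$$
The equilibrium of $\mathcal G^{(1)}$ is unique, symmetric and atomless. This is [14, Theorem 4.1], and it also follows from Lemma A.1. Its utility is $u=\max_x\{xv_n-\gamma g(x)\}$, and its quantile function is $x(y)=X(V(y))$.

The $j$-th highest of $n$ uniform variables has density $nq_j$. Since $x(y)V(y)=u+\gamma g(x(y))$, the profit (2) becomes
$$\Pi(c)=n\int_0^1\big[(\alpha+1)P(y)x(y)-\gamma g(x(y))\big]dy-nu+\alpha p_0\,h\Big(\int_0^1x(y)\,dy\Big).\tag{3}$$

### 4.2 Profit-Maximizing Mechanisms

Call $c$ *flat* if $c_1=\dots=c_{n-1}$. Theorem 4.2 of [14] asserts that a flat optimum exists when $g(x)=x^\beta$, $\beta\ge2$ and $c_n\le\alpha p_n$. The deciding quantity turns out to be $\alpha$.

**Theorem 4.1.** *In $\mathcal G^{(1)}$ with $n\ge3$, an optimal compensation vector exists, and the following hold.*

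1. *Suppose $g$ is twice differentiable and $x^2g''(x)\ge(\alpha+1)(xg'(x)-g(x))$ for $x>0$. Then every optimal $c$ is flat. For $g(x)=x^\beta$, this condition is $\alpha\le\beta-1$.*
2. *Suppose $g(x)=x^\beta$ and $\alpha>\beta-1$, and put $\kappa=(\alpha+1)/\beta-1\in(0,\alpha)$. Fix $\gamma$, $h$ and $p_1,\dots,p_{n-1}$. Let $p_n\to0$ with $p_0=o(p_n^{\beta/(\beta-1)})$. Then optimal vectors satisfy $c_j\to\kappa p_j$ for $j<n$, and eventually every optimal vector satisfies*
$$c_1>c_2>\dots>c_{n-1},\qquad c_j<\alpha p_j\ \text{ for all } j\le n.\tag{4}$$

The proof is in Appendix B. Under the condition of part 1, the marginal surplus from effort decreases with the quantile, so money is best spread as far down the ranking as possible. This needs no bound on $c_n$, no concavity of $h$, and no restriction to $\beta\ge2$. In part 2, the optimum approaches a fixed payment per click.

For $\beta\ge 2$, part 2 contradicts [14, Theorem 4.2]. The proof there shows concavity on the cone of ordered vectors and then treats the symmetric extension as concave, which does not follow.

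## 5 Mechanisms for Creators with Two Cost Types

### 5.1 Equilibrium Properties

By Lemma A.1, creators of the same type use the same CDF, $F_H$ or $F_L$, and $F_H\le F_L$. Also $u_L=\max_x\{xp_n-\gamma_Lg(x)\}$. Thus $K_L$ and $X_L$ are known in advance, and $k_L=p_n$. Write $W_\theta(a,b)$ for the expected bias of type $\theta$ when she beats each type-$H$ opponent with probability $a$ and each type-$L$ opponent with probability $b$.

**Definition 5.1 (sorting path and switching function).** A *path* is a curve $\pi(t)=(a(t),b(t))$ in $[0,1]^2$, for $0\le t\le2$, with $a$ and $b$ nondecreasing and $a(t)+b(t)=t$. The *sorting path* of an equilibrium is traced by $(F_H(x),F_L(x))$, with jumps filled by segments. Given a trial utility $u_H>u_L$, define
$$\varphi(\ell)=\min_{x\ge X_L(\ell)}K_H(x)\quad(\ell\ge p_n),\qquad \sigma(a,b)=W_H(a,b)-\varphi(W_L(a,b)).$$
We call $\sigma$ the *switching function*.

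A given type-$H$ creator outranks a given type-$L$ creator with probability $\int b\,da=\int_0^2b(t)\,dt-\tfrac12$. A higher path therefore means better sorting.

An equilibrium is *separated* if $\max\operatorname{supp}F_L\le\min\operatorname{supp}F_H$, and *hybrid* otherwise. Our test for separation uses the trial utility
$$u^\circ=\max_{x\ge X_L(p_{n_H+1})}\{xp_{n_H}-\gamma_Hg(x)\}>u_L$$
and requires
$$\sigma(0,b)\le0\ \text{ for all } b\in[0,1],\qquad \sigma(a,1)\ge0\ \text{ for all } a\in[0,1].\tag{S}$$

**Theorem 5.2 (main theorem).** *In $\mathcal G^{(2)}$, fix $n_H$, $n_L$, $p$, $g$ and $\gamma_H$, and let $\gamma_L$ range over $(\gamma_H,\infty)$.*

1. *All equilibria at a given $\gamma_L$ have the same utilities, and $u_H$ is nondecreasing in $\gamma_L$.*
2. *If $\gamma_L<\tilde\gamma_L$, the sorting paths of any equilibria at these two values satisfy $b(t)\le\tilde b(t)$ for all $t$.*
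3. *There is exactly one equilibrium for all but at most countably many $\gamma_L$.*
4. *There is exactly one equilibrium for every $\gamma_L$ in each of these cases: $\min\{n_H,n_L\}=1$; the gaps are log-concave ($d_k^2\ge d_{k-1}d_{k+1}$); or $d_k$ is nondecreasing in $k$.*
5. *A separated equilibrium exists if and only if (S) holds with $u_H=u^\circ$. There is a cutoff $\gamma^*\in(\gamma_H,\infty)$ such that this happens exactly when $\gamma_L\ge\gamma^*$. For $\gamma_L>\gamma^*$, the separated equilibrium is the only equilibrium.*

The proof is in Appendix A. We first show that equilibria correspond to paths that move right only where $\sigma\ge0$ and up only where $\sigma\le0$. If the path for $\gamma_L$ rose above the path for $\tilde\gamma_L$ and later rejoined it, the two functions $\varphi$ would have to cross in an impossible direction. This gives part 2. Multiplicity can then occur only at jumps of a monotone family, which gives part 3.

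Uniqueness of utilities is also stated in [14], and we give a different proof. Parts 2 and 3 need none of the assumptions used there for hybrid equilibria.

The first inequality in (S) says that type $H$ cannot gain by dropping into the support of type $L$. The criterion in [14, Theorem 5.2(2)] omits this deviation. The next result shows that the omission matters, and that the exceptions in Theorem 5.2 cannot be removed.

**Proposition 5.3.** *Let $n_H=2$, $n_L=3$ and $g(x)=x^2$. There is an instance with both a separated and a hybrid equilibrium. There is also an instance that meets condition (2) of the separation criterion in [14, Theorem 5.2] but has no separated equilibrium.*

### 5.2 Profit-Maximizing Mechanisms

Conjecture 5.6 of [14] concerns games whose equilibrium is hybrid before or after compensation. If $c_n\le\alpha p_n$ and $c_{n_H}\le\alpha p_{n_H}$, it predicts an optimum with $c_1=\dots=c_{n_H-1}$ and $c_{n_H+1}=\dots=c_{n-1}$. These equalities impose a restriction exactly when $\max\{n_H,n_L\}\ge3$.

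**Proposition 5.4.** *Let $g(x)=x^\beta$, $\alpha>\beta-1$ and $\max\{n_H,n_L\}\ge3$. There is an instance of $\mathcal G^{(2)}$ in which every equilibrium without compensation is hybrid, and some vector satisfying (4) earns strictly more than every vector violating (4), whichever equilibria are played.*

The conjecture is therefore false. The proof, in Appendix C, perturbs Theorem 4.1(2).

## 6 Conclusion and Discussion

With two cost types, irregular position biases leave the equilibrium unique outside a countable set of cost ratios, and a larger ratio never worsens sorting. For identical creators with cost $\gamma x^\beta$, the search for optimal payments can always be confined to flat vectors exactly when $\alpha\le\beta-1$.

Three questions remain. Our comparison of paths is planar and does not cover three or more types. We do not know whether the exceptional set is always finite. We also leave open whether the conjecture of [14] holds when $\alpha\le\beta-1$.

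## Appendix A. Properties of Equilibria

### A.1 Results for Arbitrary Costs

Fix an equilibrium. We have $u_i\ge\max_x\{xp_n-\gamma_ig(x)\}>0$, so all supports are compact subsets of $(0,\infty)$. Let $\bar x_i$ be the top of the support of $F_i$. Call $x$ *good for $i$* if no opponent of $i$ has an atom at $x$ and $W_i(F(x))=K_i(x)$.

**Lemma A.1.**

1. *$W_i(F(x))\le K_i(x)$ for all $x>0$. No two creators have an atom at the same effort. $F_i$-almost every $x$ is good for $i$, and each good $x$ equals $X_i(W_i(F(x)))$.*
2. *$u_i\ge u_j+(\gamma_j-\gamma_i)g(\bar x_j)$ for all $i\ne j$. If $\gamma_i\le\gamma_j$, then $F_i\le F_j$. In particular, creators with equal costs have equal utilities and strategies.*
3. *A creator $i$ with the largest cost parameter has $u_i=\max_x\{xp_n-\gamma_ig(x)\}$, and nobody plays below $x_i^0$.*

**Proof.** (1) Deviations to atom-free efforts decreasing to $x$ give the inequality. If two creators had an atom at $x$, each would lose a tie with positive probability. Such a creator $i$ would earn less than $xW_i(F(x))-\gamma_ig(x)\le u_i$ at her atom, which is impossible. So the atoms of her opponents form an $F_i$-null set, and indifference makes almost every $x$ good. For good $x$ and $x'\ge x$, we have $K_i(x)\le W_i(F(x'))\le K_i(x')$. Hence $x\ge x_i^0$.

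(2) Take points $x_m\to\bar x_j$, good for $j$, with $F_j(x_m)\to1$. By (1) and the identity for $W_i-W_j$,
$$K_i(x_m)-K_j(x_m)\ge(F_j(x_m)-F_i(x_m))D_{ij}.$$
In the limit $K_i(\bar x_j)\ge K_j(\bar x_j)$, which is the first claim.

If $\gamma_i\le\gamma_j$, it follows that $K_i\ge K_j$ on $(0,\bar x_j]$. At a point of this interval that is good for $i$, we get $W_i=K_i\ge K_j\ge W_j$, and so $F_i\le F_j$ there. Beyond $\bar x_j$ this inequality is trivial. Finally, any positive value $F_i(x)$ is a limit of values of $F_i$ at good points not exceeding $x$. Thus $F_i\le F_j$ everywhere.

(3) Let $x_*$ be the lowest point of all supports. Let $i$ be the creator with an atom there if there is one, and otherwise any creator whose support contains $x_*$. Then $F_j(x_*)=0$ for all $j\neq i$. Good points tending to $x_*$ give $u_i=x_*p_n-\gamma_ig(x_*)$. Since $u_i$ is at least the maximum of this expression, $x_*$ is its maximizer.

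Suppose $\gamma_j>\gamma_i$ for some $j$. Since $\bar x_j>x_*$, part 2 yields
$$u_j\ge u_i-(\gamma_j-\gamma_i)g(x_*)>u_i-(\gamma_j-\gamma_i)g(\bar x_j)\ge u_j,$$
a contradiction. ∎

### A.2 Equilibria as Paths

Consider $\mathcal G^{(2)}$ with a trial utility $u_H>u_L$, and put $\rho=\gamma_L/\gamma_H$. Since $u_H/\gamma_H>u_L/\gamma_L$, we have $x_H^0>x_L^0$.

The function $\varphi$ equals $k_H$ as long as $X_L(\ell)\le x_H^0$. In particular, $\varphi(p_n)=k_H$. Beyond that range, put $x=X_L(\ell)$, $w=\varphi(\ell)=K_H(x)$ and $z=\gamma_Hg'(x)$. Using $xK_\theta'=\gamma_\theta g'-K_\theta$, we get
$$\varphi'(\ell)=\frac{z-w}{\rho z-\ell},\qquad z>w,\qquad \rho w-\ell=\frac{\rho u_H-u_L}{x}>0.\tag{5}$$
This derivative tends to $0$ as $x\downarrow x_H^0$. So $\varphi$ is continuously differentiable, with $0\le\varphi'<1$. It is also strictly increasing in the parameter $u_H$.

On a path, say that *$H$ moves at $t$* if $t\in\operatorname{supp}(da)$, and that *$L$ moves at $t$* if $t\in\operatorname{supp}(db)$. Call $(u_H,\pi)$ *admissible* if $u_H>u_L$, $\sigma(0,0)\le0$, and
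$$\sigma(\pi(t))\ge0\ \text{ when $H$ moves at } t,\qquad \sigma(\pi(t))\le0\ \text{ when $L$ moves at } t.$$
The condition $\sigma(0,0)\le 0$ says that $k_H\ge p_n$.

**Lemma A.2.** *The utility $u_H$ and the sorting path of an equilibrium form an admissible pair, and they determine the equilibrium. Every admissible pair arises in this way.*

**Proof.** Write $m_H=da$ and $m_L=db$.

*From equilibria to paths.* The bound $u_H\ge\max_x\{xp_n-\gamma_Hg(x)\}$ gives $u_H>u_L$ and $k_H\ge p_n$. For $t>0$, let $x(t)=\min\{x:F_H(x)+F_L(x)\ge t\}$. Then $F_\theta$ is the image of $m_\theta$ under $x(\cdot)$. By Lemma A.1(1),
$$W_\theta(\pi(t))\le K_\theta(\xi)\quad\text{for all }\xi\ge x(t).\tag{6}$$
Each jump belongs to a single creator, and it does not affect her own expected bias. Hence
$$W_\theta(\pi(t))=K_\theta(x(t))\quad\text{and}\quad x(t)=X_\theta(W_\theta(\pi(t)))\qquad\text{for $m_\theta$-a.e. } t.\tag{7}$$
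In particular, $(u_H,\pi)$ determines both CDFs.

For $m_L$-a.e. $t$, (6) and (7) give $W_H\le\varphi(W_L)$. For every $t$, we have $x(t)\ge x_L^0$ by Lemma A.1(3), so (6) gives $x(t)\ge X_L(W_L)$. Therefore $W_H=K_H(x(t))\ge\varphi(W_L)$ for $m_H$-a.e. $t$. By continuity, both inequalities extend to the supports of the measures.

*From paths to equilibria.* Let $(u_H,\pi)$ be admissible. Set $X_H(w)=0$ for $w<k_H$, and define
$$x(t)=\max_{\theta\in\{H,L\}} X_\theta(W_\theta(\pi(t))).$$
This function is positive and nondecreasing, and it satisfies (6).

We check (7). If $H$ moves, then $W_H\ge\varphi(W_L)\ge k_H$, so $X_H(W_H)\ge X_L(W_L)$. If $L$ moves and $W_H\ne k_H$, then $W_H\le\varphi(W_L)$ gives $X_H(W_H)\le X_L(W_L)$. The times with $W_H=k_H$ form an $m_L$-null set, because $W_H$ is strictly increasing in $b$. So (7) holds.

Let $F_\theta$ be the image of $m_\theta$ under $x(\cdot)$. For $\xi>0$, the point $F(\xi)$ is either $(0,0)$ or a limit of points $\pi(t)$ with $x(t)\le\xi$. By (6) and $k_\theta\ge p_n$, we have $W_\theta(F(\xi))\le K_\theta(\xi)$. Thus no effort earns more than $u_\theta$, even if it wins all ties. Together with (7), this also gives
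$$W_\theta(\pi(t))=W_\theta(F(x(t)))=K_\theta(x(t))\qquad\text{for $m_\theta$-a.e. } t.\tag{8}$$

It remains to exclude ties. Suppose type $\theta$ has an atom at $\xi$, and let $I=\{t:x(t)=\xi\}$. Choose $t_\theta\in I$ that satisfies (8) and has positive $m_\theta$-mass after it in $I$. By (8), no coordinate belonging to an opponent increases in $I$ after $t_\theta$. This forces $n_\theta=1$. It also prevents both types from having an atom at $\xi$, as we see by taking the earlier of $t_H$ and $t_L$.

So ties have probability zero, and by (8) each creator earns $u_\theta$. The profile is an equilibrium. Its jumps are horizontal or vertical pieces of $\pi$, so its sorting path is $\pi$. ∎

**Lemma A.3.** *Let $\pi$ and $\tilde\pi$ be paths.*

1. *Let $(t_1,t_2)$ be a component of $\{t:b(t)>\tilde b(t)\}$. The paths meet at $t_1$, where $L$ moves on $\pi$ and $H$ moves on $\tilde\pi$. They meet at $t_2$, where $H$ moves on $\pi$ and $L$ moves on $\tilde\pi$. Both coordinates increase strictly from $t_1$ to $t_2$.*
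2. *There is always a meeting point at which $L$ moves on $\pi$ and $H$ moves on $\tilde\pi$.*

**Proof.** The paths agree at $t_1$ and $t_2$. For $t_1<t<t_2$,
$$b(t_1)\le\tilde b(t)<b(t)\le b(t_2),\qquad a(t_1)\le a(t)<\tilde a(t)\le a(t_2).$$
This proves part 1. If the paths differ, part 2 follows by applying part 1 to the pair in one of its two orders. If they coincide, the supports of $da$ and $db$ are nonempty closed sets covering $[0,2]$, so they intersect. ∎

### A.3 Proof of Theorem 5.2

Tildes refer to an equilibrium at $\tilde\gamma_L\ge\gamma_L$. We first show that
$$\tilde X_L(\ell)<X_L(\ell)\quad\text{for all }\ell\ge p_n,\ \text{ if }\tilde\gamma_L>\gamma_L.\tag{9}$$
The effort $x_L^0$ does not maximize $xp_n-\tilde\gamma_Lg(x)$, so $\tilde u_L>u_L-(\tilde\gamma_L-\gamma_L)g(x_L^0)$. Hence $\tilde K_L>K_L$ on $[x_L^0,\infty)$. Since $\tilde x_L^0<x_L^0$, (9) follows.

**Part 1.** Take the point given by Lemma A.3(2), and let $(w,\ell)$ be the value of $(W_H,W_L)$ there. Admissibility gives $\tilde\varphi(\ell)\le w\le\varphi(\ell)$. If $\tilde\gamma_L=\gamma_L$, this implies $\tilde u_H\le u_H$. Exchanging the two equilibria gives equality.

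If $\tilde\gamma_L>\gamma_L$, apply Lemma A.3(2) in the other order to obtain $\ell$ with $\varphi(\ell)\le\tilde\varphi(\ell)$. By (9), $\tilde\varphi(\ell)$ is a minimum over a larger set. This forces $\tilde u_H\ge u_H$.

**Part 2.** Suppose $b>\tilde b$ on a component $(t_1,t_2)$. Let $(w_j,\ell_j)$ be the value of $(W_H,W_L)$ at $\pi(t_j)$. By Lemma A.3(1), we have $w_1<w_2$, $\ell_1<\ell_2$, and
$$\tilde\varphi(\ell_1)\le w_1\le\varphi(\ell_1),\qquad \varphi(\ell_2)\le w_2\le\tilde\varphi(\ell_2).\tag{10}$$

*Case $\tilde u_H=u_H$.* Here $\tilde K_H=K_H$, and $\tilde\varphi(\ell_2)\ge w_2>w_1\ge k_H$. Therefore $\tilde X_L(\ell_2)>x_H^0$. Now (9) gives $\tilde\varphi(\ell_2)<\varphi(\ell_2)$, contradicting (10).

*Case $\tilde u_H>u_H$.* We claim that $\tilde\varphi'(\ell)<\varphi'(\ell)$ whenever $\tilde\varphi(\ell)=\varphi(\ell)$. Call the common value $w$. Since $w\ge\tilde k_H>k_H$, formula (5) applies to $\varphi$, and $\varphi'(\ell)>0$. If $\tilde\varphi'(\ell)=0$, the claim holds. Otherwise (5) applies to $\tilde\varphi$ too, and (9) gives $w<\tilde z<z$. Then
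$$\tilde\varphi'(\ell)=\frac{\tilde z-w}{\tilde\rho\tilde z-\ell}<\frac{\tilde z-w}{\rho\tilde z-\ell}<\frac{z-w}{\rho z-\ell}=\varphi'(\ell).$$
The last inequality holds because $s\mapsto(s-w)/(\rho s-\ell)$ has derivative $(\rho w-\ell)/(\rho s-\ell)^2>0$ for $s\ge w$.

So $\tilde\varphi-\varphi$ has negative derivative at each of its zeros. It is nonpositive at $\ell_1$, and is therefore negative on $(\ell_1,\infty)$. This contradicts (10).

**Part 3.** Suppose there are two equilibria at $\gamma_L$. By part 1 and Lemma A.2, their paths differ. Label them $\pi^-$ and $\pi^+$ so that $b^-(t)<r<b^+(t)$ for some rationals $t$ and $r$. By part 2, every equilibrium at a larger cost has $b(t)>r$, and every equilibrium at a smaller cost has $b(t)<r$. So each rational pair $(t,r)$ serves at most one value of $\gamma_L$.

**Part 4.** Suppose two equilibria at the same $\gamma_L$ have $b^+>b^-$ on a component $(t_1,t_2)$. By part 1 they share the function $\sigma$. We claim that
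$$\partial_b\sigma\le0\le\partial_a\sigma\quad\text{at }\pi^+(t_1).\tag{11}$$

Take $t>t_1$ close to $t_1$. Let $t'\in(t_1,t]$ be the first time at which $b^+$ reaches $b^+(t)$. Then $L$ moves on $\pi^+$ at $t'$. Let $t''\in[t_1,t')$ be the last time at which $a^-$ equals $a^+(t')$. Then $H$ moves on $\pi^-$ at $t''$.

The point $\pi^-(t'')$ lies vertically below $\pi^+(t')$, and $\sigma(\pi^-(t''))\ge0\ge\sigma(\pi^+(t'))$. Hence $\partial_b\sigma\le0$ somewhere between them. Letting $t\downarrow t_1$ gives the first inequality in (11). Exchanging the two paths and the two coordinates gives horizontal segments with $\sigma\le0$ at the left end and $\sigma\ge0$ at the right end. This proves the second.

Write $D_{HH},D_{HL},D_{LL}$ for $D_{ij}$ according to the types of $i$ and $j$. By equation (1), condition (11) reads
$$n_LD_{HL}\le\varphi'\,(n_L-1)D_{LL},\qquad \varphi'\,n_HD_{HL}\le(n_H-1)D_{HH},$$
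where terms with coefficient zero are absent. The first inequality forces $n_L\ge2$, $\varphi'>0$ and $D_{LL}>D_{HL}$. The second then forces $n_H\ge2$. Multiplying the two gives $D_{HL}^2<D_{HH}D_{LL}$. Each hypothesis of part 4 contradicts one of these conclusions.

- If $\min\{n_H,n_L\}=1$, this is immediate.
- If $d_k$ is nondecreasing, then $D_{HL}\ge D_{LL}$, because $F_H\le F_L$ gives $a\le b$ along a sorting path.
- Suppose $d$ is log-concave. Let $N$ count the creators beaten outside a set of two creators of each type, and put $e_j=\mathbb E[d_{N+j}]$ for $j=0,1,2$. Replacing a positive log-concave sequence $d_k$ by $(1-y)d_k+yd_{k+1}$ preserves log-concavity, as one sees by expanding and using $d_kd_{k+1}\ge d_{k-1}d_{k+2}$. Hence $e_1^2\ge e_0e_2$. Let
$$E(s,s')=e_0(1-s)(1-s')+e_1(s+s'-2ss')+e_2ss'.$$
Then $D_{HH}=E(b,b)$, $D_{HL}=E(a,b)$ and $D_{LL}=E(a,a)$. Therefore
$$D_{HL}^2-D_{HH}D_{LL}=(e_1^2-e_0e_2)(b-a)^2\ge0.$$

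**Part 5.** The types share no atom, so an equilibrium is separated exactly when its path is $(0,0)\to(0,1)\to(1,1)$. Both types move at the corner, so admissibility requires $\sigma(0,1)=0$. This equation is $p_{n_H}=\varphi(p_{n_H+1})$, which is equivalent to $u_H=u^\circ$. The remaining requirements are (S). Lemma A.2 now gives the criterion.

The quantities in (S) are defined and continuous for $\gamma_L\in[\gamma_H,\infty)$. So the set $\mathcal S$ of values at which (S) holds is closed.

At $\gamma_L=\gamma_H$, the inequality $u^\circ>u_L$ gives $K_H>K_L$. Hence $\varphi(p_1)>p_1$, that is, $\sigma(1,1)<0$. Thus $\gamma_H\notin\mathcal S$.

As $\gamma_L\to\infty$, we have $X_L(p_1)\to0$. Eventually $u^\circ=\max_x\{xp_{n_H}-\gamma_Hg(x)\}$ and $\varphi\equiv p_{n_H}$ on $[p_n,p_1]$. Then (S) holds, because $W_H(0,b)\le p_{n_H}\le W_H(a,1)$.

Let $\gamma^*=\min\mathcal S$. The corner path is the highest of all paths. By part 2, every equilibrium at $\gamma_L>\gamma^*$ follows it. An equilibrium exists, so there is exactly one, and it is separated. ∎

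### A.4 Proof of Proposition 5.3

Let $\gamma_H=1$ and $\gamma_L=1+\delta$, with $\delta>0$ small. Put $\varepsilon=0.01$ and $p_5=\varepsilon$, and take the gaps
$$(d_0,d_1,d_2,d_3)=(1,\varepsilon,\eta,M).$$
We choose $\eta\in[0.05,0.26]$ and $M$ below. Scaling $p$ scales all efforts by the same factor, so biases and efforts can afterwards be brought below $1$.

**Step 1: the left edge.** We have
$$W_L(0,b)=\varepsilon+2b-b^2+\varepsilon b^2,\qquad (W_H-W_L)(0,b)=b\big[(1-b)^2+2\varepsilon b(1-b)+\eta b^2\big].$$
Define
$$\xi(b)=X_L(W_L(0,b))=\frac{W_L(0,b)+\sqrt{W_L(0,b)^2-\varepsilon^2}}{2(1+\delta)}.$$
This function depends on neither $\eta$ nor $M$. The utility of type $H$ at effort $\xi(b)$ and bias $W_H(0,b)$ is
$$Y(b)=u_L+\xi(b)\,(W_H-W_L)(0,b)+\delta\xi(b)^2.$$
For small $\delta$ we have $\xi(1)>1>p_2/2$. Hence $u^\circ=Y(1)$ and $\xi(1)>x_H^0$. From now on let $u_H=u^\circ$.

The first half of (S) is equivalent to $Y(b)\le Y(1)$ for all $b$. Necessity is immediate. For sufficiency, take any $x\ge\xi(b)$. If $x=\xi(b')$ with $b'\ge b$, then $W_H(0,b)\le W_H(0,b')\le K_H(x)$. If $x\ge\xi(1)$, then $W_H(0,b)\le p_2\le K_H(x)$.

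For $b<1$, the inequality $Y(b)\le Y(1)$ is equivalent to
$$\eta\ge R(b):=\frac{\xi(b)\,b(1-b)(1-0.98b)-\delta(\xi(1)^2-\xi(b)^2)}{\xi(1)-b^3\xi(b)}.$$
The denominator is at least $\xi(1)(1-b)$, so $R(b)\le b(1-0.98b)$. This bound is always below $0.26$, and it is below $0.1$ outside $[0.1,0.92]$.

At $\delta=0$, we compute $\xi(\tfrac12)=0.7624\ldots$, $\xi(1)=1.0199\ldots$ and $R(\tfrac12)=0.105\ldots$. So for small $\delta$, the function $R$ attains a maximum $\eta^*\in(0.1,0.26)$ at some $b_1\in[0.1,0.92]$. The first half of (S) holds exactly when $\eta\ge\eta^*$. For $\eta=\eta^*$ we have $\sigma(0,b_1)=0$.

**Step 2: the top edge.** The curves $K_H$ and $K_L$ meet at the point $\bar x$ given by
$$\bar x^2=(u^\circ-u_L)/\delta=\xi(1)^2+\eta\,\xi(1)/\delta.$$
Choose $M$ so that $p_1=K_H(\bar x)$. Then $\varphi(p_1)=p_1$. Since $p_1\ge\bar x$, we have $M\to\infty$ as $\delta\to0$, uniformly in $\eta$. Take $\delta$ so small that $M>2000$.

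On the top edge,
$$W_H(a,1)=p_2+Ma,\qquad W_L(a,1)=p_3+2\eta a+(M-\eta)a^2.$$
On $[p_3,p_1]$, we have $\varphi'(\ell)=(x^2-u_H)/(\rho x^2-u_L)$ with $x=X_L(\ell)$. This is positive and increasing. Hence $\sigma(a,1)$ is strictly concave in $a$. It vanishes at $a=0$ and $a=1$, so it is positive in between, and the second half of (S) holds.

On the diagonal, $W_H=W_L=\ell$ and $\sigma=\ell-\varphi(\ell)$. Since $\varphi'<1$ and $\varphi(p_1)=p_1$, we have $\sigma<0$ on the diagonal except at $(1,1)$.

**Step 3: two equilibria.** Take $\eta=\eta^*$. Then (S) holds, so a separated equilibrium exists. At $(0,b_1)$,
$$\partial_a\sigma=D_{HH}-2\varphi'D_{HL}\ge Mb_1^3-2>0.$$
Start a second path by going up to $(0,b_1)$ and then right to a nearby point $(a_1,b_1)$. Choose $0<a_1<b_1$ so that $\sigma(a,b_1)>0$ for $0<a\le a_1$.

Extend $\sigma$ continuously to the plane, and continue along a solution of
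$$(\dot a,\dot b)=(\lambda,1-\lambda),\qquad \lambda=1\text{ if }\sigma>0,\quad\lambda=0\text{ if }\sigma<0,\quad\lambda\in[0,1]\text{ if }\sigma=0.$$
Such a solution exists. Indeed, a differential inclusion whose right-hand side is bounded and upper semicontinuous, with nonempty compact convex values, has an absolutely continuous solution from every point for all forward time [8, §7].

Stop when the solution first reaches the diagonal or the top edge. It cannot reach a diagonal point other than $(1,1)$, because it comes from above the diagonal and motion near such a point is vertical. It cannot reach an interior point of the top edge, because motion near such a point is horizontal. So it ends at $(1,1)$.

The resulting path is admissible and misses $(0,1)$. By Lemma A.2, it gives a hybrid equilibrium.

**Step 4: the earlier criterion.** Take $\eta=0.05<\eta^*$. Then (S) fails, so there is no separated equilibrium.

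Condition (2) in [14] asks for a type-$H$ utility with the following property. When the type-$H$ creators mix among themselves so as to earn that utility, the best type-$L$ deviation into their support earns exactly $u_L$, and does so at the lower endpoint.

Take the utility $u^\circ$. The effort at quantile $a$ of that mixture is $X_H(W_H(a,1))$. By Step 2, it is at least $X_L(W_L(a,1))$, with equality at $a=0$. So the deviation earns at most $u_L$, with equality at the lower endpoint, and the condition holds. ∎

## Appendix B. Omitted Proofs in Section 4.2

**Existence.** In any equilibrium, for any cost parameters, (2) gives
$$\Pi(c)\le(n\alpha p_1-c_1)\,\mathbb E[x_{(1)}]+\alpha p_0\sup h.\tag{12}$$
By Lemma A.1(3), efforts are bounded away from zero uniformly in $c$. So $\Pi(c)\to-\infty$ as $c_1\to\infty$. In $\mathcal G^{(1)}$ the profit is continuous by (3), and hence an optimum exists.

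**Proof of Theorem 4.1(1).** For $j\le n-1$, let $Q_j=q_1+\dots+q_j$. Raising $c_1,\dots,c_j$ by a common amount leaves $u$ and $K$ unchanged. It changes $x(y)$ at the rate $Q_j(y)/K'(x(y))$.

This rate is bounded, locally uniformly in $c$. Indeed, $Q_j\le(V-v_n)/(v_{n-1}-v_n)$. Since $x^2K'(x)$ is increasing, we also have
$$V-v_n=K(x)-K(x^0)\le x^2K'(x)\Big(\frac1{x^0}-\frac1x\Big).$$
We may therefore differentiate (3) under the integral. The derivative in this direction is
$$G_j=n\int_0^1\frac{Q_j(y)\,\Delta(y)}{K'(x(y))}\,dy,\qquad \Delta(y)=(\alpha+1)P(y)+\frac{\alpha p_0h'(\mu)}{n}-\gamma g'(x(y)).$$

The function $\Delta$ is strictly decreasing. To see this, note that $V'\ge P'>0$ on $(0,1)$ because $c$ is ordered. Since $u>0$,
$$\frac{d}{dy}\gamma g'(x(y))=\frac{\gamma x^2g''(x)}{\gamma(xg'(x)-g(x))-u}\,V'(y)>(\alpha+1)V'(y)\ge(\alpha+1)P'(y).$$

Suppose an optimal $c$ has $c_k>c_{k+1}$ for some $k\le n-2$. Direction $k$ is feasible with both signs, so $G_k=0$. Hence $\Delta$ changes from positive to negative at some $y_0\in(0,1)$.

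The ratio $Q_k/Q_{n-1}$ is strictly increasing on $(0,1)$, because $q_i/q_j$ is strictly increasing whenever $i<j$. Let $\lambda>0$ be its value at $y_0$. Then $(Q_k-\lambda Q_{n-1})\Delta<0$ on $(0,1)\setminus\{y_0\}$. It follows that $G_k-\lambda G_{n-1}<0$, so $G_{n-1}>0$. Raising $c_1,\dots,c_{n-1}$ is feasible and increases profit, a contradiction. ∎

**Proof of Theorem 4.1(2).** Let $U(w)=\max_x\{wx-\gamma x^\beta\}$, which is a constant multiple of $w^{\beta/(\beta-1)}$. Define the surplus loss
$$\mathcal L(c)=\int_0^1\Big[U\big((\alpha+1)P\big)-(\alpha+1)Px+\gamma x^\beta\Big]dy.$$
Its integrand is nonnegative. By (3),
$$\Pi(c)=n\int_0^1U\big((\alpha+1)P\big)\,dy-n\big[\mathcal L(c)+U(v_n)\big]+O(p_0),\tag{13}$$
uniformly in $c$.

First consider $c=\kappa p$. Then $(\alpha+1)P=\beta V$, and the creators' utility is $\hat u=U((\alpha+1)p_n/\beta)$. Put $z=(V/\gamma)^{1/(\beta-1)}$ and $r=x/z$. Since $x$ is the larger root of $xV-\gamma x^\beta=\hat u$, we have
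$$\hat u=Vz(r-r^\beta),\qquad \beta^{-1/(\beta-1)}\le r<1.$$
Using $U(\beta V)=(\beta-1)Vz$, we obtain
$$\mathcal L(\kappa p)+\hat u=\int_0^1(\beta-1)V(z-x)\,dy=\hat u\int_0^1\frac{(\beta-1)(1-r)}{r-r^\beta}\,dy.$$
The last integrand is bounded on the stated range of $r$, and it tends to $1$ as $r\to1$. For each $y>0$, we have $r\to1$ as $p_n\to0$, because $\hat u\to0$ while $Vz$ stays bounded away from zero. By dominated convergence, $\mathcal L(\kappa p)+\hat u=(1+o(1))\hat u$.

Now let $c$ be optimal. Since $p_0=o(\hat u)$, (13) gives
$$\mathcal L(c)+U(v_n)\le(1+o(1))\hat u.$$
Hence $v_n\le(1+o(1))(\alpha+1)p_n/\beta$. As $\beta>1$, eventually $c_n<\alpha p_n$.

We also get $\mathcal L(c)\to0$, so the optimal profit tends to a positive limit. By (12), eventually $c_1\le n\alpha p_1$. Take any convergent subsequence of optimal vectors, and let $P_\infty$ and $V_\infty$ be the limits of $P$ and $V$. Since $u\to0$, the quantile function converges to $(V_\infty/\gamma)^{1/(\beta-1)}$.

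By Fatou's lemma, this limit maximizes $(\alpha+1)P_\infty x-\gamma x^\beta$ for almost every $y$. Therefore $V_\infty=(\alpha+1)P_\infty/\beta$. The polynomials $q_j$ are linearly independent, so $c_j\to\kappa p_j$ for $j<n$. Since $0<\kappa<\alpha$, (4) follows. ∎

For $\gamma>(1+n\alpha)p_1$, effort $1$ is prohibitively costly whenever $c_1\le n\alpha p_1$, and (12) rules out larger $c_1$. So part 2 also holds with the effort cap of [14].

## Appendix C. Omitted Proofs in Section 5.2

**Proof of Proposition 5.4.** Take an instance from Theorem 4.1(2) with $\gamma=\gamma_H$, in which every optimum satisfies (4) and the optimal profit exceeds $\alpha p_0\sup h$. Let $c^*$ be an optimum. Let $\mathcal C$ be the compact set of feasible vectors with $c_1\le n\alpha p_1$.

The vectors in $\mathcal C$ that violate (4) form a compact set. In the symmetric game they therefore fall short of $\Pi(c^*)$ by a fixed margin. By (12), vectors outside $\mathcal C$ earn at most $\alpha p_0\sup h$ for every $\gamma_L$. By Theorem 5.2(5), all equilibria at $c=0$ are hybrid when $\gamma_L$ is close to $\gamma_H$.

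It remains to show that profits converge to the symmetric profit as $\gamma_L\downarrow\gamma_H$, uniformly over $\mathcal C$ and over equilibria. Consider any sequence of equilibria with $\gamma_L\downarrow\gamma_H$ and with $c$ converging in $\mathcal C$.

All efforts stay in a fixed compact subset of $(0,\infty)$. Lemma A.1(2), applied in both orders, gives $u_H-u_L\to0$. So $K_H-K_L\to0$ uniformly on that set. At efforts that are good for type $L$, equation (1) gives
$$0\le(F_L-F_H)D_{HL}=W_H-W_L\le K_H-K_L.$$
Here $D_{HL}$ is at least the smallest gap of $p$. As in Lemma A.1(2), the resulting uniform bound on $F_L-F_H$ extends from good efforts to all efforts.

The sorting paths therefore converge uniformly to the diagonal. By (7), both CDFs converge weakly to the symmetric equilibrium for the limiting $c$. Order statistics are continuous and efforts are bounded, so the profits (2) converge as well. ∎
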